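\documentclass[a4paper,12pt]{article}

\usepackage{amsthm,amsmath,amsfonts,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mle}{\hat{\xi}_{\rm MLE}}

\begin{document}

\begin{center}
  \Large
  {\bf Bias reduction of maximum likelihood estimates via
  arbitrary penalties: integrability and Voronoi cells}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\small

{\bf Abstract.}
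A fixed smooth penalty removes the leading bias of the maximum
likelihood estimate only if an overdetermined system of partial
differential equations is integrable. We determine the biases of
order $n^{-1}$ that can be produced by arbitrary data-independent
penalties, which may be discontinuous and may change with the sample
size $n$. The setting is independent sampling from a regular
real-analytic model of fixed dimension, with estimators whose
standardized errors have a locally bounded moment of order greater
than two. The bias can be removed locally uniformly if and only if
the integral of Firth's adjustment around every closed curve is at
most a length defined by the Voronoi cells of a lattice attached to
the model. The same comparison gives the least attainable bias
exactly. If the lattice is trivial, classical integrability is
necessary whatever the penalty. In a lattice exponential family it is
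not: near every point, and in every analytic parameterization, a
bounded oscillating penalty removes the bias and preserves efficiency.
Finally, if the classical system is integrable and the exponential
connection satisfies a rank condition, then locally the bias can be
made smaller than any given power of $n^{-1}$, with no further
integrability condition.

\smallskip

{\it Key Words.}
Bias reduction, convex integration, information geometry,
integrability, penalized likelihood, Voronoi cell

\smallskip

2020 {\it Mathematics Subject Classification Numbers.}
Primary 62F12; Secondary 62B11, 62J12

\normalsize

\section{Introduction}
\label{sect:intr}

Consider independent observations $x_1,\ldots,x_n$ from a density
$p(\cdot;\xi)$ on a sample space $\mathcal{X}$, where $\xi$ ranges
over a connected open set $\Xi\subset\mathbb{R}^d$. Write $l(\xi;x)$
for the log-likelihood of the sample. A {\it penalty} is a function
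$\tilde{l}$ of $\xi$ that does not depend on the data, and it defines
an estimator by maximization of $l+\tilde{l}$. An estimator is
{\it second-order unbiased} if its bias is $o(n^{-1})$ uniformly on
compact subsets of $\Xi$. This paper determines, for regular analytic
models, when some penalty gives a second-order unbiased estimator of
$\xi$.

The maximum likelihood estimate has bias $-A(\xi)/n+O(n^{-2})$ for a
vector field $A$ \cite{CS68}. Lowering the index of $A$ with the
Fisher information of one observation gives a one-form
$\omega=\sum_i\omega_id\xi^i$. Firth \cite{Fir93} showed that the root
of the adjusted score equations $\partial_il+\omega_i=0$ has no bias
of order $n^{-1}$. These equations come from a penalty if
\begin{equation}\label{firth}
  \partial_i\tilde{l}=\omega_i, \qquad i\in\{1,\ldots,d\}.
\end{equation}
An objective function is useful to have. For example, the finiteness
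of Firth's estimates in logistic regression is proved through it
\cite{KF21}.

For $d>1$ the system \eqref{firth} is solvable only when $\omega$ is
exact. Firth found the Jeffreys prior as its solution for the
canonical parameter of an exponential family. Kosmidis and Firth
\cite{KF09} characterized the link functions of generalized linear
models for which it is integrable. Hirose and Mano \cite{HM20} raised
the question of integrability for general models, and solved the
system in $\alpha$-affine coordinates, $\alpha\neq0$. They also
observed that a scalar estimand leads to a single equation, which
avoids the difficulty at the price of one penalty for each estimand.
Sakai, Matsuda and Kubokawa \cite{SMK24} gave the corresponding
integrability condition for priors. Kosmidis and Lunardon \cite{KL24}
obtained a penalized objective function in general, by letting the
added term depend on the data.

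These integrability conditions rest on a Taylor expansion in which
the derivatives of the penalty stay bounded as $n$ grows. The
expansion does not cover non-smooth penalties, restriction of the
parameter to a grid, or general dependence on $n$. Hence the failure
of \eqref{firth} does not show that no penalty removes the bias.

Two questions arise.
1) Which biases of order $n^{-1}$ can an arbitrary penalty produce?
2) With smooth penalties, each further order of the bias brings a new
overdetermined system. Are these further obstructions real?

We answer the first question completely, under the regularity
conditions and the moment condition of Section~\ref{subs:prel}. The
answer involves the arithmetic of the model. The integer-valued
statistics that lie in the span of the constants and the scores at
every $\xi$ form a lattice. It determines a Voronoi cell in each
tangent space, and the cells determine a length $L(\gamma)$ of curves.
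Some penalty removes the bias if and only if
\begin{equation}\label{iso}
  \oint_\gamma\omega\le L(\gamma)
  \quad\text{for every closed curve }\gamma.
\end{equation}
If the lattice is trivial, then $L=0$, and the integrability of
\eqref{firth} is necessary for all penalties. This is the case for
probit regression with three equally spaced doses, where we conclude
that no penalty works. If the lattice has rank $d$ or $d-1$, then
\eqref{iso} holds near every point, whether or not $\omega$ is closed.
For the second question we assume that \eqref{firth} is integrable
and that the exponential connection satisfies a rank condition. Then,
locally, none of the higher obstructions is real.

Several ideas come from other fields. The comparison of maximizers
for different samples is the monotonicity argument of Rockafellar
\cite{Roc66} and Rochet \cite{Roc87}. The passage from closed curves
to a potential follows the theory of Ma\~n\'e's critical value
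\cite{CIPP98}. The construction at higher orders adapts the
oscillations of Nash \cite{Nas54}. Voronoi cells in the Fisher metric
occur in the coding theory of Wallace and Freeman \cite{WF87}, for a
chosen grid of spacing $n^{-1/2}$. The cells here are imposed by the
model and act at the scale $n^{-1}$.

Section~\ref{sect:bias} characterizes the attainable biases, and
Section~\ref{sect:high} treats the higher orders. Generalized linear
models, count data and a linear mixed-effects model are examined in
Section~\ref{sect:exam}. Section~\ref{sect:disc} discusses the scope
of the results. The proofs are collected in the Appendix.

\section{Geometry of attainable biases}
\label{sect:bias}

We fix the assumptions in Section~\ref{subs:prel} and introduce the
lattice in Section~\ref{subs:latt}. Section~\ref{subs:repr} describes
the bias of a penalized estimator, and Section~\ref{subs:main} states
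the main theorem.

\subsection{Preliminaries}
\label{subs:prel}

Let $u_i=\partial_i\log p$ be the scores of one observation. The
following conditions are assumed throughout the paper.

\begin{itemize}
\item[A1:] The density $p(x;\xi)$ is positive, measurable in $x$, and
  real analytic in $\xi$. Distinct parameters give distinct
  distributions.
\item[A2:] For every compact $K\subset\Xi$, multi-index
  $\alpha\neq0$, and $s<\infty$,
  \[
    \sup_{\xi\in K}\E_\xi\sup_{\zeta\in K}
    |\partial^\alpha\log p(x_1;\zeta)|^s<\infty.
  \]
\item[A3:] The Fisher metric $g_{ij}=\E_\xi[u_iu_j]$ is positive
  definite.
\end{itemize}

All tensors refer to one observation, and repeated upper and lower
indices are summed. Inner products, norms and distances in a tangent
space, and gradients, are taken in the Fisher metric. A dot denotes
the pairing of a vector with a covector, and $\bar{u}$ is the sample
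mean of the scores at the true parameter. Put
\[
  \Gamma^{(1)}_{jk,i}=\E_\xi[(\partial_ju_k)u_i],\qquad
  S_{ijk}=\E_\xi[u_iu_ju_k],\qquad S_i=g^{jk}S_{ijk}.
\]
The first two are the exponential connection and the skewness tensor.
Firth's form and vector field are
\begin{equation}\label{omega}
  \omega_i=\frac12\bigl(g^{jk}\Gamma^{(1)}_{jk,i}+S_i\bigr),\qquad
  A^i=g^{ij}\omega_j.
\end{equation}
They depend on the parameterization, as the bias does.

\begin{definition}\label{defi:pen}
  A {\it penalized estimator} is a sequence of $\Xi$-valued
  statistics $\hat{\xi}=\hat{\xi}_n$, symmetric in the observations,
  with two properties.
  \begin{itemize}
  \item[(a)] For large $n$, $\hat{\xi}$ maximizes $l+\tilde{l}_n$ for
    some function $\tilde{l}_n:\Xi\to[-\infty,\infty)$ that is not
    identically $-\infty$.
  \item[(b)] There is $q>2$ such that
    $\limsup_n\sup_{\xi\in K}\E_\xi|\sqrt{n}(\hat{\xi}-\xi)|^q<\infty$
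    for every compact $K\subset\Xi$.
  \end{itemize}
  Its {\it scaled bias} is $b_n(\xi)=n(\E_\xi\hat{\xi}-\xi)$.
\end{definition}

No smoothness or bound is imposed on $\tilde{l}_n$. The value
$-\infty$ allows constraints and grids. For a fixed smooth penalty
$\ell$, the classical expansion gives $b_n\to\grad\ell-A$
(Lemma~2.2 of \cite{HM20}).

\subsection{The lattice of a model}
\label{subs:latt}

\begin{definition}
  A {\it count} of the model is a statistic
  $T:\mathcal{X}\to\mathbb{Z}$ that, for every $\xi\in\Xi$, is almost
  surely a linear combination of $1,u_1(\xi;\cdot),\ldots,u_d(\xi;\cdot)$.
\end{definition}

Modulo constants and null sets, the counts form a free abelian group
of rank $\rho\le d$ (Lemma~\ref{lemm:latt}). We call $\rho$ the
{\it lattice rank}. An exponential family with sufficient statistic
in $\mathbb{Z}^d$ has $\rho=d$. If the law of the score vector has an
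absolutely continuous component at some $\xi$, then $\rho=0$.

Take a basis $T_1,\ldots,T_\rho$, and put $\eta_a=\E_\xi T_a$ and
$X_a=\grad\eta_a$. Then
\begin{equation}\label{count}
  T_a-\eta_a=X_a\cdot u, \qquad a\in\{1,\ldots,\rho\}.
\end{equation}
In the tangent space at $\xi$, define a closed group and its
{\it Voronoi cell} by
\[
  G_\xi=\{v:\langle X_a,v\rangle\in\mathbb{Z}\text{ for all }a\},\qquad
  V_\xi=\{c:\langle c,v\rangle\le|v|^2/2\text{ for all }v\in G_\xi\}.
\]
Thus $V_\xi$ consists of the vectors that are at least as close to
the origin as to any other point of $G_\xi$. It is a centrally
symmetric polytope of dimension $\rho$ in the span of the $X_a$, and
it varies continuously with $\xi$. If $\rho=0$, then $G_\xi$ is the
whole tangent space and $V_\xi=\{0\}$. The {\it Voronoi length} of a
piecewise smooth curve $\gamma$ is
\[
  L(\gamma)=\int\max_{c\in V_{\gamma(t)}}\langle c,\dot{\gamma}(t)\rangle\,dt.
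\]
Its length in the Fisher metric is denoted by $|\gamma|$.

\begin{example}\label{exam:box}
  Suppose an observation consists of $d$ independent Bernoulli or
  Poisson variables with unrestricted means $\eta_a$ and canonical
  parameters $\theta^a$. Then $V_\xi$ is the box
  $|d\eta_a(c)|\le1/2$, $a\in\{1,\ldots,d\}$, and
  $L(\gamma)=\frac12\sum_a\int_\gamma|d\theta^a|$.
\end{example}

Replacing an observation $x_1$ by $x_1'$ moves the maximum likelihood
estimate by about $n^{-1}g^{-1}\{u(\xi;x_1')-u(\xi;x_1)\}$. The next
lemma identifies $G_\xi$ with the group generated by these moves. The
proof is in Appendix~\ref{appe:latt}.

\begin{lemma}\label{lemm:latt}
  Let $H_\xi$ be the closed group generated by the support of
  $g^{-1}\{u(\xi;x_2)-u(\xi;x_1)\}$.
  \begin{itemize}
  \item[$(i)$] The counts form a free abelian group of rank
    $\rho\le d$, and $X_1,\ldots,X_\rho$ are linearly independent at
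    every point.
  \item[$(ii)$] $H_\xi=G_\xi$ for Lebesgue almost every $\xi$.
  \item[$(iii)$] Restricting the model to a non-empty open subset of
    $\Xi$ does not change the counts.
  \end{itemize}
\end{lemma}

\subsection{The bias of a penalized estimator}
\label{subs:repr}

The following theorem extends the formula $b_n\to\grad\ell-A$ to
arbitrary penalties. The only new term lies in the Voronoi cell. The
proof is in Appendix~\ref{appe:repr}.

\begin{theorem}\label{theo:repr}
  Assume A1--A3. Let $\hat{\xi}$ be a penalized estimator whose bias
  is $o(n^{-1/2})$ uniformly on compact sets.
  \begin{itemize}
  \item[$(i)$] It is efficient: at every $\xi$,
    $\sqrt{n}(\hat{\xi}-\xi-g^{-1}\bar{u})\to0$ in probability.
  \item[$(ii)$] For every compact $K\subset\Xi$ there are smooth
    functions $\ell_n$ such that
    \[
      \dist\bigl(b_n+A-\grad\ell_n,\;V_\xi\bigr)
    \]
    is bounded uniformly in $\xi\in K$ and large $n$, and tends to
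    zero for almost every $\xi\in K$.
  \end{itemize}
\end{theorem}

The function $\ell_n$ is the expected difference between the maxima
of the penalized and unpenalized log-likelihoods. It is smooth even
when $\tilde{l}_n$ is not.

Conversely, the interior of the cell is reached by a bounded smooth
penalty. The proof is in Appendix~\ref{appe:cos}.

\begin{proposition}\label{prop:cos}
  Assume A1--A3. Let $K'\subset\Xi$ be a compact neighborhood of a
  compact set $K$. Let $\ell$ be a smooth function, and let $c$ be a
  smooth vector field with $c(\xi)\in(1-\epsilon)V_\xi$ on $K'$ for
  some $\epsilon\in(0,1)$. Put
  \begin{equation}\label{cos}
    \tilde{l}_n=\ell+\sum_{a=1}^\rho\cos2\pi\phi_a,\qquad
    \phi_a=n\eta_a-\langle X_a,\grad\ell+c\rangle,
  \end{equation}
  and let $\hat{\xi}$ maximize $l+\tilde{l}_n$ over $K'$. Then,
  uniformly on $K$,
  \[
    b_n\to\grad\ell+c-A,
  \]
  and every moment of $n(\hat{\xi}-\xi-g^{-1}\bar{u})$ is bounded.
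\end{proposition}

The mechanism is simplest when $\ell=0$. By \eqref{count}, the vector
$n\eta(\mle)$ has integer components. The cosines draw the estimate
to the nearest point of a shifted copy of this grid. As long as the
shift stays inside the Voronoi cell, each grid point is drawn to its
own copy. The shift need not be a gradient.

\subsection{The condition for second-order unbiasedness}
\label{subs:main}

We can now state the main theorem. Its proof, and that of the
corollary, are in Appendix~\ref{appe:main}.

\begin{theorem}\label{theo:main}
  Assume A1--A3. For a continuous vector field $b$ on $\Xi$ and a
  number $\beta\ge0$, the following are equivalent.
  \begin{itemize}
  \item[$(i)$] Some penalized estimator satisfies
    $\limsup_n\sup_K|b_n-b|\le\beta$ for every compact $K\subset\Xi$.
  \item[$(ii)$] Every piecewise smooth closed curve $\gamma$ in $\Xi$
    satisfies
    \[
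      \oint_\gamma\langle b+A,\dot{\gamma}\rangle\,dt
      \le L(\gamma)+\beta|\gamma|.
    \]
  \item[$(iii)$] Some locally Lipschitz function $\ell$ satisfies
    $\dist(b+A-\grad\ell,V_\xi)\le\beta$ almost everywhere.
  \end{itemize}
  Every estimator as in $(i)$ is efficient.
\end{theorem}

For $b=0$ and $\beta=0$, condition $(ii)$ is \eqref{iso}, and
condition $(iii)$ replaces the system \eqref{firth} by the inclusion
$A-\grad\ell\in V_\xi$.

\begin{corollary}\label{coro:main}
  Assume A1--A3.
  \begin{itemize}
  \item[$(i)$] The minimum of $\sup_K\limsup_n\sup_{\xi\in K}|b_n(\xi)|$
    over all penalized estimators is
    \[
      \beta^*=\sup_\gamma
      \frac{\max\{0,\oint_\gamma\omega-L(\gamma)\}}{|\gamma|}
      \in[0,\infty],
    \]
    where $K$ ranges over compact sets and $\gamma$ over non-constant
    closed curves.
  \item[$(ii)$] If $\rho=0$, a second-order unbiased penalized
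    estimator exists if and only if $\omega$ is exact.
  \item[$(iii)$] Every point has a neighborhood on which the
    restricted model has a second-order unbiased penalized estimator
    if and only if the restriction of $\omega$ to each level set of
    $\eta=(\eta_1,\ldots,\eta_\rho)$ is closed. This always holds if
    $\rho\ge d-1$.
  \end{itemize}
\end{corollary}

\begin{remark}\label{rema:grid}
  Let $\rho=d$, and suppose that $c=A-\grad\ell$ satisfies the
  assumption of Proposition~\ref{prop:cos}. Replace the cosines by the
  constraint that every $\phi_a$ be an integer. The proof of the
  proposition then gives $\phi_a(\hat{\xi})=\sum_jT_a(x_j)$, outside
  an event of probability smaller than every power of $n^{-1}$. By
  \eqref{count}, these are Firth's adjusted score equations. Outside
  that event, Firth's estimate is therefore exactly the maximizer of
  $l+\ell$ over a grid, although $\omega$ need not be closed.
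\end{remark}

\section{Integrability at higher orders}
\label{sect:high}

Suppose that $\omega=d\ell_0$. To remove the bias of order $n^{-2}$
with a penalty $\ell_0+\ell_1/n$, we must solve a second
overdetermined system for $\ell_1$. Its integrability does not follow
from that of the first.

\begin{example}\label{exam:second}
  Let an observation consist of an exponential variable with mean
  $\mu$ and an independent ${\rm N}(\theta,1)$ variable. On the region
  $2\theta+\mu>0$, take the parameter
  \[
    \xi=(\mu,\;\theta^2+\theta\mu+2\log\mu).
  \]
  The first component of $\mle$ is unbiased. The second has bias
  \[
    n^{-1}+2\{\Psi(n)-\log n\}=-1/(6n^2)+O(n^{-4}),
  \]
  where $\Psi$ is the digamma function. Hence $\omega=0$. The system
  for $\ell_1$ is $\partial_\mu\ell_1=0$ and
  $(2\theta+\mu)\partial_\theta\ell_1=1/6$, which has no solution on
  any open set.
\end{example}

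Arbitrary penalties overcome such obstructions. For a symmetric
tensor $C$, let $\Gamma(C)$ be the one-form with components
$\Gamma^{(1)}_{jk,i}C^{jk}$. The proof of the next theorem is in
Appendix~\ref{appe:high}.

\begin{theorem}\label{theo:high}
  Assume A1--A3 and the following.
  \begin{itemize}
  \item[$(a)$] $\omega=d\ell_0$ for a smooth function $\ell_0$.
  \item[$(b)$] The linear map $C\mapsto\Gamma(C)$ has rank $d$ at
    every point.
  \item[$(c)$] $\Gamma(C_*)$ is exact for some smooth positive
    definite tensor field $C_*$.
  \end{itemize}
  Let $K'\subset\Xi$ be a compact neighborhood of a compact set $K$,
  and let $N\ge1$. There are smooth penalties with
  $\sup_{K'}|\tilde{l}_n-\ell_0|=O(n^{-3/5})$ such that the maximizer
  of $l+\tilde{l}_n$ over $K'$ is efficient on $K$ and has bias
  $O(n^{-N})$ uniformly on $K$.
\end{theorem}

The penalties oscillate with wavelength of order $n^{-3/5}$. This is
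shorter than the standard error, so the linear effect of the
oscillation averages out. Its quadratic effect contributes
$-\Gamma(C)/(2n^2)$ to the bias, modulo a gradient, for a positive
tensor $C$ that we can choose. Such a term need not be exact.

\begin{remark}\label{rema:c}
  Under $(b)$, condition $(c)$ holds near every point $\xi_0$. Indeed,
  the form with constant coefficients $\Gamma(g^{-1})(\xi_0)$ is
  exact, and by $(b)$ it equals $\Gamma(C_*)$ for a smooth $C_*$ that
  agrees with $g^{-1}$ at $\xi_0$. Under $(a)$, condition $(c)$ holds
  globally with $C_*=g^{-1}$ whenever $S_id\xi^i$ is exact, by
  \eqref{omega}. This form does not depend on the parameterization.
  It is exact for every exponential family, and for every model with
  a global $\alpha$-affine coordinate system, $\alpha\neq0$, in which
  $S_i=\alpha^{-1}\partial_i\log\det g$ \cite{HM20}.
\end{remark}

For an exponential family, $(b)$ says that the Hessians of
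$\xi^1,\ldots,\xi^d$ with respect to the canonical parameter are
linearly independent. This holds in Example~\ref{exam:second}, because
the first Hessian is non-zero and only the second has a non-zero
$\theta\theta$ entry. So Theorem~\ref{theo:high} applies there.
Combining the theorem with Corollary~\ref{coro:main} gives a dichotomy.

\begin{corollary}
  Assume A1--A3, $\rho=0$, condition $(b)$, and that $S_id\xi^i$ is
  exact. If $\omega$ is not exact, then $\beta^*>0$, and no penalized
  estimator is second-order unbiased. If $\omega$ is exact, then for
  every compact $K$ and every $N$ some penalty gives bias $O(n^{-N})$
  uniformly on $K$.
\end{corollary}

\section{Examples of models}
\label{sect:exam}

In the regression models below, one observation is one replicate of a
fixed design.

\subsection{Generalized linear models}

Consider probit regression with doses $-1,0,1$. The responses
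$y_1,y_2,y_3$ are independent Bernoulli variables with means
$\Phi(t_i)$, where $(t_1,t_2,t_3)=(\xi^1-\xi^2,\xi^1,\xi^1+\xi^2)$.

We first show that $\rho=0$. Up to a constant, a count has the form
$\sum_ik_iy_i$. It lies in the required span only if
\[
  k_1r(t_1)-2k_2r(t_2)+k_3r(t_3)=0\quad\text{for all }\xi,\qquad
  r=\Phi(1-\Phi)/\Phi'.
\]
Keep one predictor $t_j$ at zero and let the other two diverge. Since
$r$ vanishes at infinity, $k_j=0$.

Next we show that $\omega$ is not closed. Let $(h_{ij})$ be the
symmetric hat matrix for the weights
$w_i=\Phi'(t_i)^2/[\Phi(t_i)\{1-\Phi(t_i)\}]$. Put $s_i=t_i^2$ and
write $\log w_i=W(s_i)$. Then $\omega=-\frac14\sum_ih_{ii}\,ds_i$ and
$dh_{ii}=h_{ii}\,d\log w_i-\sum_jh_{ij}^2\,d\log w_j$, so
\[
  d\omega=\frac14\sum_{i\neq j}h_{ij}^2\{W'(s_j)-W'(0)\}\,
  ds_j\wedge ds_i.
\]
The constant $W'(0)$ could be inserted because $h_{ij}$ is symmetric.
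At $\xi=0$ we have $h_{ij}^2=m_im_j/36$ for $i\neq j$, with
$m=(1,4,1)$. Also $W''(0)=4(3-\pi)/(3\pi^2)$. Therefore
\[
  d\omega=\left\{\frac{8(\pi-3)}{9\pi^2}(\xi^1)^3\xi^2
  +O(|\xi|^6)\right\}d\xi^1\wedge d\xi^2.
\]
By analyticity, $d\omega$ does not vanish identically on any open set.
Corollary~\ref{coro:main} shows that no penalized estimator of the
two coefficients is second-order unbiased, on any open set of
parameters.

Logistic regression with an integer design matrix of full rank behaves
differently, since $\rho=d$. The event probabilities at $d$ linearly
independent design points form an analytic coordinate system. Near any
point, one penalty removes the biases of all $d$ plug-in estimators.
In Section~4.1 of \cite{HM20}, a separate penalty is used for each
design point.

\subsection{Count data}

Consider two independent Bernoulli variables with means $p_0,p_1$ and
logits $\theta_0,\theta_1$. Take as parameter the risk difference
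$p_1-p_0$ and the log odds product $\theta_0+\theta_1$. The latter is
the nuisance parameter proposed by Richardson, Robins and Wang
\cite{RRW17}. Let $\sigma_i^2=p_i(1-p_i)$ and $a_i=dp_i(A)$. Each of
the two coordinates $f$ satisfies
\[
  \sum_ia_i\frac{\partial f}{\partial p_i}
  +\frac12\sum_i\sigma_i^2\frac{\partial^2f}{\partial p_i^2}=0.
\]
Hence $a_0=a_1=a$ and $\omega=a\,d(\theta_0+\theta_1)$, where
\[
  a=\frac{\sum_i(1/2-p_i)/\sigma_i^2}{\sum_i1/\sigma_i^2}
   =-\frac{\sinh s\cosh t}{2(1+\cosh s\cosh t)},\qquad
  s=\frac{\theta_0+\theta_1}{2},\quad t=\frac{\theta_1-\theta_0}{2}.
\]
Since $a$ depends on $t$, the system \eqref{firth} has no solution on
any open set. However, $|a|<1/2$, so $A$ lies in the interior of the
box of Example~\ref{exam:box} at every point. A second-order unbiased
penalized estimator therefore exists on the whole parameter space. On
compact sets, Proposition~\ref{prop:cos} gives the explicit penalty
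\[
  \tilde{l}_n=\cos2\pi(np_0-a)+\cos2\pi(np_1-a).
\]

The model need not be an exponential family. For the negative binomial
distribution with unknown mean and dispersion, the observation itself
is a count, so $\rho\ge1=d-1$. The bias can thus be removed near every
point, in every analytic parameterization.

\subsection{Linear mixed-effects models}

Take the two-parameter model in Section~4.2 of \cite{HM20}, with
between-group and within-group variances $\xi=(\alpha,\delta)$. Let
one observation consist of finitely many groups of fixed sizes, not
all equal to one. The sizes may be unequal. The formulas given there
show that $\Gamma^{(1)}_{jk,i}=-S_{ijk}$, so $\omega=0$, and that
$S_{ijk}\xi^k=2g_{ij}$. The tensor $C^{jk}=(v^j\xi^k+\xi^jv^k)/2$ is
then mapped by $\Gamma$ to $-2g_{ij}v^j$, which proves $(b)$.
Condition $(c)$ follows from Remark~\ref{rema:c}, because $\xi$ is
$(-1)$-affine. On any compact set, one penalty therefore makes the
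biases of both variance estimates $O(n^{-N})$, for any given $N$.

\section{Discussion}
\label{sect:disc}

The first question in the Introduction is answered by
Theorem~\ref{theo:main}. At order $n^{-1}$, a penalty can add to the
bias a gradient and a field of vectors in the Voronoi cells, and
nothing else. For models without counts, this turns the classical
integrability condition into an impossibility theorem for all
penalized estimators. When $\omega$ is not exact in such a model, one
has to leave this class, for example by adjusting the score
\cite{Fir93} or by using a data-dependent term \cite{KL24}. For models
with counts, the classical condition can give the wrong answer.

The second question is answered by Theorem~\ref{theo:high}, under the
rank condition $(b)$. We do not know whether $(b)$ can be dropped. We
also do not know whether $(c)$ is needed for the global statement.

The penalties constructed here establish what is attainable. We do not
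propose them for computation, and \eqref{cos} in particular creates
many local maxima. The results concern identically distributed
observations and the whole parameter vector. If only some estimands
have to be unbiased, the estimator of the remaining coordinates may
have a bias of order $n^{-1/2}$, and Theorem~\ref{theo:repr} does not
apply. That case remains open.

\appendix

\section{Proofs}

\subsection{Standard expansions}
\label{appe:std}

Fix a compact set $K$ and a compact neighborhood $K'\subset\Xi$ of it.
The true parameter $\xi$ lies in $K$. We write $Y_n=O_*(r_n)$ if every
$L^s$ norm of $Y_n$ is $O(r_n)$ uniformly on $K$. An event is
{\it negligible} if its probability is $O(n^{-N})$ for every $N$,
uniformly on $K$. Maximizers of continuous functions over $K'$ are
chosen measurable and symmetric in the observations. Condition A2
permits all the differentiations of expectations used below.

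By A2 and the Marcinkiewicz--Zygmund and Sobolev inequalities, each
$n^{-1}\partial^\alpha l(\zeta)$, $\alpha\neq0$, differs from its
expectation by $O_*(n^{-1/2})$, uniformly for $\zeta$ in a compact
set. By A1 and A3, the Kullback--Leibler divergence is at least a
constant times $|\zeta-\xi|^2$ on $K\times K'$. Hence the following
holds outside a negligible event.

\begin{itemize}
\item[(E)] Every maximizer over $K'$ of $l$ plus a uniformly bounded
  function lies in a ball of radius $O(n^{-1/3})$ about $\xi$. On this
  ball, $-n^{-1}\partial^2l=g(\xi)+O(n^{-1/3})$.
\end{itemize}

Say that a statistic has a {\it polynomial expansion} if, for every
$N$, it equals up to $O_*(n^{-N})$ a polynomial in $n^{-1}$ and the
centered sample means of the $\partial^\alpha\log p(\cdot;\xi)$, with
coefficients smooth in $\xi$. Its expectation then has an expansion in
integer powers of $n^{-1}$ with smooth coefficients.

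Let $\xi^*$ maximize $l+\ell$ over $K'$, where $\ell$ is smooth.
Repeated substitution in the Taylor expansion of the score equation,
as in \cite{BG78}, shows that $\xi^*$ has a polynomial expansion. So
do smooth functions of $\xi^*$, the derivatives
$n^{-1}\partial^\alpha l(\xi^*)$, and the inverse of
$-n^{-1}\partial^2(l+\ell)(\xi^*)$, which we set to zero on the
negligible event. The coefficients are polynomial in the derivatives
of $\ell$, and the remainders are uniform for $\ell$ in bounded
subsets of $C^\infty$. The first terms give the classical formulas
\cite{CS68,Fir93,HM20}
\begin{equation}\label{classic}
  \xi^*=\xi+g^{-1}\bar{u}+O_*(n^{-1}),\qquad
  \E_\xi\xi^*-\xi=n^{-1}(\grad\ell-A)+O(n^{-2}).
\end{equation}
From now on, $\mle$ denotes $\xi^*$ for $\ell=0$.

\subsection{Proof of Lemma~\ref{lemm:latt}}
\label{appe:latt}

Let $H_\xi^*=\{X:\langle X,v\rangle\in\mathbb{Z}\text{ for all }v\in H_\xi\}$.
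By A3, $H_\xi$ spans the tangent space, so $H_\xi^*$ is discrete. The
map $T\mapsto\grad\E_\xi T$ embeds the counts modulo constants in
$H_\xi^*$. A discrete subgroup of a vector space is free, and any
basis of it is linearly independent. This proves $(i)$.

Regard $u(\cdot;x)$ as a random element of the separable metrizable
space $C(\Xi,\mathbb{R}^d)$. The support of its law does not depend on
the true parameter, because the densities are positive. Choose
$z_0,z_1,\ldots\in\mathcal{X}$ such that the $u(\cdot;z_j)$ form a
dense subset of this support, and put
$D_j(\xi)=u(\xi;z_j)-u(\xi;z_0)$. The $D_j(\xi)$ span $\mathbb{R}^d$
for every $\xi$. A vector $X$ belongs to $H_\xi^*$ if and only if
every $X\cdot D_j(\xi)$ is an integer.

For indices $j_0,\ldots,j_d$ and integers $m_0,\ldots,m_d$, the
determinant with rows $(D_{j_i}(\xi),m_i)$ is analytic in $\xi$. There
are countably many such determinants. Call $\xi$ {\it generic} if each
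of them that vanishes at $\xi$ vanishes identically. Almost every
$\xi$ is generic.

Let $\xi$ be generic, let $X\in H_\xi^*$, and put $m_j=X\cdot D_j(\xi)$.
The matrix with rows $(D_j(\zeta),m_j)$ has rank $d$ at $\zeta=\xi$,
and hence at every $\zeta$. So there is a vector $X(\zeta)$ with
$X(\zeta)\cdot D_j(\zeta)=m_j$ for all $j$. By density,
\[
  T(x):=X\cdot\{u(\xi;x)-u(\xi;z_0)\}
       =X(\zeta)\cdot\{u(\zeta;x)-u(\zeta;z_0)\}\in\mathbb{Z}
\]
almost surely. Thus $T$ is a count, and $H_\xi^*=\sum_a\mathbb{Z}X_a$.
A closed subgroup of $\mathbb{R}^d$ is the dual of its dual
(Chapter~VII, \S1 of \cite{Bou66}), which gives $(ii)$. Every
non-empty open set contains a generic point $\xi$. A count of the
restricted model defines an element of $H_\xi^*$ there, so $(iii)$
follows. \qed

\subsection{Proof of Theorem~\ref{theo:repr}}
\label{appe:repr}

\begin{proof}[Proof of $(i)$]
Fix $\xi$, and put $Z_n=\sqrt{n}\bar{u}$ and
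$h_n=\sqrt{n}(\hat{\xi}-\xi)$. Let primes refer to an independent
sample. Add the two inequalities which say that each of $\hat{\xi}$
and $\hat{\xi}'$ does at least as well as the other on its own sample.
The penalty cancels, and we obtain
\[
  l(\hat{\xi};x)-l(\hat{\xi}';x)+l(\hat{\xi}';x')-l(\hat{\xi};x')\ge0.
\]
We have $l(\xi+h/\sqrt{n})-l(\xi)=Z_n\cdot h-|h|^2/2+o_P(1)$ uniformly
for bounded $h$. Hence $(Z_n-Z_n')\cdot(h_n-h_n')\ge o_P(1)$.

Let $(Z,h)$ be a limit in distribution of $(Z_n,h_n)$ along a
subsequence. Any two points of its support satisfy
$(Z-Z')\cdot(h-h')\ge0$. Along a line parallel to the $i$-th axis of
$Z$, the coordinate $h^i$ is therefore monotone, and it is
multi-valued at only countably many points. Since $Z$ has a density,
Fubini's theorem shows that $h=F(Z)$ almost surely for a measurable
$F$.

Under the parameter $\xi+t/\sqrt{n}$, the sequence $h_n$ is uniformly
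integrable and its mean tends to $t$. Le Cam's third lemma
(Theorem~6.6 of \cite{vdV98}) gives
\[
  \E\bigl[F(Z)\exp(Z\cdot t-|t|^2/2)\bigr]=t\quad\text{for all }t.
\]
The function $g^{-1}Z$ satisfies the same identity. By the uniqueness
of Laplace transforms, $F(Z)=g^{-1}Z$. This holds for every
subsequential limit, which proves $(i)$.
\end{proof}

\begin{proof}[Proof of $(ii)$]
Choose $r\in(1,2)$ and $s$ with $2r<s<q$. Say that a sequence of
functions of $\xi$ is {\it small} if it is bounded uniformly on $K$
for large $n$ and tends to zero at each point of $K$. The symbol
$\varepsilon_n$ denotes random variables whose $L^r$ norms are small.
Put
\[
  D=\hat{\xi}-\mle,\qquad d_n=n\E_\xi D=b_n+A+O(n^{-1}).
\]
By $(i)$ and the moment condition, $\sqrt{n}\|D\|_s$ is small.

\smallskip
{\it Step 1: the function $\ell_n$.}
Put $U=\sup_{K'}(l+\tilde{l}_n)$, $U_0=\max_{K'}l$, and $R=U-U_0$. For
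large $n$, $\sup_{K'}\tilde{l}_n$ is finite, because the maximizer
$\hat{\xi}$ exists and lies in $K'$ with positive probability. Then
$U$ is a Lipschitz function of $l|_{K'}$ in the supremum norm, so $R$
is a symmetric measurable statistic. It differs from the constant
$\sup_{K'}\tilde{l}_n$ by at most the oscillation of $l$ on $K'$, and
so it has all moments. Define
\[
  \ell_n(\xi)=\E_\xi R,\qquad
  \psi_n(x_1)=n\{\E_\xi[R\mid x_1]-\E_\xi R\}.
\]
The function $\ell_n$ is smooth, and
\begin{equation}\label{dell}
  \partial_i\ell_n=\E_\xi[R\,n\bar{u}_i]=\E_\xi[\psi_nu_i].
\end{equation}

\smallskip
{\it Step 2: replacing $m$ observations.}
Fix $m$. Let $x=(y,w)$ and $x'=(y',w)$, where $y$ and $y'$ each
consist of $m$ observations, $w$ consists of $n-m$, and all are
independent. Put
\[
  \Delta(\zeta)=l(\zeta;x')-l(\zeta;x),\qquad
  v=\grad\Delta(\xi)=g^{-1}\sum_{j=1}^m\{u(\xi;y_j')-u(\xi;y_j)\}.
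\]
The letter $M$ denotes random variables that are $O_*(1)$. The
estimates $\hat{\xi}$ and $\mle$ are computed from $x$. Fix a radius
such that the ball of this radius about any point of $K$ lies in $K'$.
Let $B$ be the event that $\hat{\xi}$ is outside the ball about $\xi$,
or that (E) fails for $x$ or $x'$. Its probability is $O(n^{-q/2})$.

Outside $B$, the supremum $U(x)$ is attained at $\hat{\xi}$, so
\[
  U(x')-U(x)\ge\Delta(\hat{\xi}).
\]
At $\mle$, the function $l(\cdot;x')$ has value $U_0(x)+\Delta(\mle)$
and derivative $\partial\Delta(\mle)=gv+O(Mn^{-1/3})$. Its Hessian is
controlled by (E). Hence
\[
  U_0(x')-U_0(x)=\Delta(\mle)+|v|^2/(2n)+O(Mn^{-4/3}).
\]
By Taylor's theorem,
\[
  |\Delta(\hat{\xi})-\Delta(\mle)-\langle v,D\rangle|
  \le M|D|\,(|\hat{\xi}-\xi|+|\mle-\xi|),
\]
and $n$ times the right-hand side is $\varepsilon_n$, since $2r<s$.
On $B$, the difference $|R(x')-R(x)|$ is at most the oscillation of
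$\Delta$ on $K'$, which is $O_*(1)$. H\"older's inequality and $2r<q$
give $nM(1+|D|)1_B=\varepsilon_n$. Altogether,
\begin{equation}\label{swap}
  n\{R(x')-R(x)\}\ge n\langle v,D\rangle-|v|^2/2+\varepsilon_n.
\end{equation}

The same estimates give $R(x')-R(x)\ge-M(|D|+n^{-1}+1_B)$, and the
left-hand side has a symmetric distribution. Since $2<s<q$, it follows
that $\sqrt{n}\|R(x')-R(x)\|_2$ is small. The Efron--Stein inequality
\cite{ES81}, with $m=1$, shows that $\var R$ is small.

\smallskip
{\it Step 3: averaging over the other observations.}
In the Hoeffding decomposition of a symmetric statistic $Y$, a term
that involves $k$ given observations has squared $L^2$ norm at most
$\var Y/\binom{n}{k}$ (Section~11.4 of \cite{vdV98}). Therefore
\[
  n\E_\xi[D\mid y]-d_n\qquad\text{and}\qquad
  n\{\E_\xi[R\mid y]-\E_\xi R\}-\sum_{j=1}^m\psi_n(y_j)
\]
have small $L^2$ norms. Take the conditional expectation of
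\eqref{swap} given $(y,y')$, and then exchange $y$ and $y'$. With
$\chi_n=\psi_n-d_n\cdot u$, and because $r<2$, we obtain
\begin{equation}\label{add}
  \Bigl|\sum_{j=1}^m\{\chi_n(y_j')-\chi_n(y_j)\}\Bigr|
  \le|v|^2/2+\varepsilon_n.
\end{equation}
The function $\chi_n$ has mean zero. The case $m=1$ thus shows that it
is bounded in $L^r$, uniformly on $K$. By \eqref{dell},
\begin{equation}\label{diff}
  \grad\ell_n-d_n=g^{-1}\E_\xi[\chi_nu],
\end{equation}
which proves the boundedness in $(ii)$.

\smallskip
{\it Step 4: the limit lies in the Voronoi cell.}
Fix $\xi\in K$ with $H_\xi=G_\xi$. Any subsequence of $\chi_n$ has a
further subsequence that converges weakly in $L^r$, to $\chi$ say. The
limit has mean zero and satisfies \eqref{add} without $\varepsilon_n$,
almost surely, for every $m$. The support of
\[
  \bigl(g^{-1}\{u(\xi;x_2)-u(\xi;x_1)\},\;\chi(x_2)-\chi(x_1)\bigr)
\]
is symmetric. The closed group $\tilde{H}$ that it generates is thus
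the closure of the set of finite sums of its points. Hence
\[
  \tilde{H}\subset\{(v,t):|t|\le|v|^2/2\}.
\]
Every point of the linear span of $\tilde{H}$ is within a bounded
distance of $\tilde{H}$. So the span does not contain the line $v=0$,
and it is the graph of a linear function $t=\langle c,v\rangle$. It
follows that $\chi=c\cdot u$, and that $\langle c,v\rangle\le|v|^2/2$
on a dense subset of $H_\xi=G_\xi$. Thus $c\in V_\xi$, and
\eqref{diff} converges to $c$ along the subsequence. Since $V_\xi$ is
symmetric, Lemma~\ref{lemm:latt}~$(ii)$ completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cos}}
\label{appe:cos}

Let $\xi^*$ maximize $l^*=l+\ell$ over $K'$, and work on the event
(E). All $o(1)$ terms are uniform on this event and in $\xi\in K$.
Fields without an argument are evaluated at $\xi$. For
$\zeta=\xi^*+z/n$ in the ball of (E),
\[
  l^*(\xi^*)-l^*(\zeta)=\{1+o(1)\}|z|^2/(2n).
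\]
By continuity, \eqref{count} holds for all parameters outside a single
null set. Contracting the score equation with $X_a(\xi^*)$ therefore
gives
\[
  n\eta_a(\xi^*)-\langle X_a,\grad\ell\rangle(\xi^*)
  =N_a:=\sum_{j=1}^nT_a(x_j)\in\mathbb{Z}.
\]
Consequently, on bounded sets of $z$,
\[
  \phi_a(\xi^*+z/n)=N_a+\langle X_a,z-c\rangle+o(1),
\]
together with the first derivatives in $z$. The $X_a$ are linearly
independent, so there is a point $z_0=c+o(1)$ at which $\phi_a=N_a$
for all $a$.

Write $\hat{\xi}=\xi^*+\hat{z}/n$. Comparing the penalized
log-likelihoods at $\hat{z}$ and $z_0$ gives
\[
  \{1+o(1)\}\frac{|\hat{z}|^2}{2n}
  +\sum_a\{1-\cos2\pi\phi_a(\hat{\xi})\}\le\frac{|c|^2+o(1)}{2n}.
\]
So $|\hat{z}|^2\le|c|^2+o(1)$, and each $\phi_a(\hat{\xi})$ is within
$o(1)$ of an integer. Hence $\hat{z}=c+v+o(1)$ for a bounded
$v\in G_\xi$. Since $c\in(1-\epsilon)V_\xi$,
\[
  |c+v|^2=|c|^2+2\langle c,v\rangle+|v|^2\ge|c|^2+\epsilon|v|^2.
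\]
Thus $v=o(1)$, and $\hat{\xi}=\xi^*+\{c+o(1)\}/n$ on (E). Both
estimates lie in the bounded set $K'$, so the complement of (E)
contributes negligibly to all moments. The assertions follow from
\eqref{classic}.

The same comparison applies to the constrained maximizer of
Remark~\ref{rema:grid}. There $\phi_a(\hat{\xi})=N_a+o(1)$ is an
integer, so it equals $N_a$. \qed

\subsection{Proofs for Section~\ref{subs:main}}
\label{appe:main}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Assume $(i)$. The bias is locally uniformly $O(n^{-1})$, so
Theorem~\ref{theo:repr} applies, and the estimator is efficient. Let
$K$ be a compact neighborhood of a closed curve $\gamma$, and let
$\delta_n(\xi)$ be the distance in Theorem~\ref{theo:repr}~$(ii)$. The
integral of $d\ell_n$ around each small translate $\gamma_z=\gamma+z$
vanishes. Hence
\[
  \oint_{\gamma_z}\langle b+A,\dot{\gamma}_z\rangle\,dt
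  \le L(\gamma_z)+\{\beta+o(1)\}|\gamma_z|
  +\oint_{\gamma_z}\delta_n|\dot{\gamma}_z|\,dt.
\]
Average over $z$ in a small ball and let $n\to\infty$. The last term
tends to zero by dominated convergence. Shrinking the ball gives
$(ii)$.

Assume $(ii)$, and put
\[
  F(\xi,v)=\langle b+A,v\rangle+\max_{c\in V_\xi}\langle c,v\rangle
  +\beta|v|.
\]
Applied to reversed curves, $(ii)$ shows that $F$ has a non-negative
integral around every closed curve. Let $\ell(\xi)$ be the infimum of
the integral of $F$ over paths from a fixed point to $\xi$. It is
finite, because every such path can be closed by one fixed return
path. Appending a short segment gives
\[
  \ell(\xi+tv)-\ell(\xi)\le\int_0^tF(\xi+t'v,v)\,dt'.
\]
So $\ell$ is locally Lipschitz. At each point of differentiability,
\[
  \langle\grad\ell-b-A,v\rangle
  \le\max_{c\in V_\xi}\langle c,v\rangle+\beta|v|
  \quad\text{for all }v.
\]
The right-hand side is the support function of the closed
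$\beta$-neighborhood of the symmetric set $V_\xi$. This proves
$(iii)$.

Assume $(iii)$. Take compact sets $K_j$ that exhaust $\Xi$, with $K_j$
in the interior of $K_{j+1}$. Condition $(iii)$ confines $d\ell$ to
convex sets that depend continuously on $\xi$. Mollification thus
gives a smooth $\ell^{(j)}$ with
\[
  \dist(b+A-\grad\ell^{(j)},V_\xi)<\beta+1/j\quad\text{on }K_{j+1}.
\]
At each point of $K_{j+1}$, some $c$ in the relative interior of
$V_\xi$ satisfies $|b+A-\grad\ell^{(j)}-c|<\beta+1/j$. Both properties
persist nearby if the coefficients of $c$ in the frame $X_a$ are kept
constant, and both are convex in $c$. A partition of unity gives a
smooth field $c^{(j)}$ with these properties on $K_{j+1}$. By
compactness, it lies in $(1-\epsilon)V_\xi$ for some $\epsilon>0$.

Apply Proposition~\ref{prop:cos} with $K=K_j$ and $K'=K_{j+1}$, and
set the penalty to $-\infty$ outside $K_{j+1}$. There is an increasing
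sequence $n_j$ such that, for $n\ge n_j$, the $j$-th estimator
satisfies
\[
  |b_n-b|\le\beta+2/j,\qquad
  \sqrt{n}\|\hat{\xi}-\xi-g^{-1}\bar{u}\|_3\le1\qquad\text{on }K_j.
\]
Use the $j$-th penalty for $n_j\le n<n_{j+1}$. This gives $(i)$, with
$q=3$ in Definition~\ref{defi:pen}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:main}]
Assertion $(i)$ is the case $b=0$ of the theorem. If $\rho=0$, then
$L=0$. Condition \eqref{iso} for both orientations then says that
$\omega$ is exact, which gives $(ii)$.

For $(iii)$, the cells of a restricted model are unchanged, by
Lemma~\ref{lemm:latt}~$(iii)$. A curve in a level set of $\eta$ is
orthogonal to the $X_a$, so its Voronoi length is zero. Necessity
follows from \eqref{iso} and Stokes' theorem. Conversely, complete
$\eta$ to a coordinate system near a point $\xi_0$. The Poincar\'e
lemma in the remaining coordinates gives a smooth $\ell$ with
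$\omega-d\ell=\sum_ac^ad\eta_a$. Adding a linear function of $\eta$ to
$\ell$, we may assume that $c^a(\xi_0)=0$. Then
$A-\grad\ell=\sum_ac^aX_a$ lies in $V_\xi$ near $\xi_0$, and
Theorem~\ref{theo:main} applies. If $\rho\ge d-1$, the level sets have
dimension at most one, and every one-form on them is closed.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:high}}
\label{appe:high}

Put $\tau=n^{-1/5}$ and $\lambda=\tau^{-3}=n^{3/5}$. Let
$\mathcal{N}$ be a finite set of integer covectors, each with an odd
sum of coordinates, no two of which are opposite. For smooth functions
$\ell$ and $a=(a_\nu)_{\nu\in\mathcal{N}}$, consider the penalty
\[
  \tilde{l}_n=\ell_0+n^{-1}\ell+W,\qquad
  W(\zeta)=\lambda^{-1}\sum_{\nu\in\mathcal{N}}
  a_\nu(\zeta)\sin(\lambda\nu\cdot\zeta).
\]
Put $C_{jk}=\frac12\sum_\nu a_\nu^2\nu_j\nu_k$ and
$\tr C=g^{jk}C_{jk}$. Indices are raised with $g$.

We claim that, for every $N$ and uniformly on $K$,
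\begin{equation}\label{series}
  g(\E_\xi\hat{\xi}-\xi)
  =n^{-2}\Bigl\{\sum_{j=0}^{N}\tau^jB_j(\ell,a)+O(\tau^{N+1})\Bigr\}.
\end{equation}
The one-forms $B_j$ are polynomials in $\ell$, $a$ and their
derivatives, with smooth coefficients. The remainder is uniform for
$(\ell,a)$ in bounded subsets of $C^\infty$. The leading term is
\begin{equation}\label{B0}
  B_0=\omega^{(2)}+d\bigl(\ell+\tfrac12\tr C\bigr)-\tfrac12\Gamma(C),
\end{equation}
where $n^{-2}g^{-1}\omega^{(2)}$ is the leading bias for the penalty
$\ell_0$ alone.

\smallskip
{\it Step 1: expansion of the estimator.}
Let $\xi^*$ maximize $l^*=l+\ell_0+n^{-1}\ell$ over $K'$. By
Appendix~\ref{appe:std}, its bias has an expansion in powers of
$n^{-1}$ that begins with $n^{-2}g^{-1}(\omega^{(2)}+d\ell)$. Put
\[
  P=dW,\qquad J=-n^{-1}\partial^2l^*(\xi^*),\qquad D=\hat{\xi}-\xi^*.
\]
Then $\partial^\alpha P=O(\lambda^{|\alpha|})$. On the event (E), the
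score equations give $D=O(n^{-1})$, which proves efficiency. Their
Taylor expansion at $\xi^*$ reads
\[
  JD=n^{-1}\sum_{j\ge0}\frac{1}{j!}\partial^jP[D^j]
  +\sum_{j\ge2}\frac{1}{j!}\,n^{-1}\partial^{j+1}l^*[D^j],
\]
where brackets denote contraction with $j$ copies of $D$, and the sums
are truncated with Taylor remainders. Each substitution of this
equation into itself gains a factor $\lambda/n=\tau^2$. Hence
\[
  D=\sum_{r=1}^{N}n^{-r}D_r+O_*\{n^{-1}(\lambda/n)^{N}\}.
\]
By induction, $D_r$ is homogeneous of degree $r$ in $P$ and its
derivatives at $\xi^*$, with at most $r-1$ derivatives in each term.
Its coefficients are polynomials in $J^{-1}$ and the
$n^{-1}\partial^\alpha l^*(\xi^*)$. In particular, $D_1=J^{-1}P$.
Because $\partial_jP_i=\partial_iP_j$,
\begin{equation}\label{D2}
  (JD_2)_i=\tfrac12J^{jk}\partial_i(P_jP_k)
  +\tfrac12n^{-1}(\partial_i\partial_j\partial_kl^*)D_1^jD_1^k,
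\end{equation}
where $(J^{jk})=J^{-1}$.

Expanding the trigonometric functions gives
\[
  D_r=\sum_mY_{r,m}\exp(\sqrt{-1}\,\lambda m\cdot\xi^*).
\]
Here $m$ runs over sums of $r$ elements of $\pm\mathcal{N}$. Each
$Y_{r,m}$ is a Laurent polynomial in $\lambda$ of degree at most
$r-1$, whose coefficients have polynomial expansions.

\smallskip
{\it Step 2: the modes with $m\neq0$.}
By \eqref{classic},
\[
  \lambda m\cdot\xi^*=\lambda m\cdot\xi+\lambda m\cdot g^{-1}\bar{u}
  +\lambda Q,
\]
where $Q$ has a polynomial expansion and $\lambda Q=O_*(\tau^2)$.
Expand $\exp(\sqrt{-1}\,\lambda Q)$ by Taylor's theorem. Up to an
arbitrarily high power of $n^{-1}$, the expectation of the $m$-th mode
is a finite combination, with polynomially bounded coefficients, of
terms
\[
  \E_\xi\bigl[\bar{f}_1\cdots\bar{f}_k
  \exp(\sqrt{-1}\,\lambda m\cdot g^{-1}\bar{u})\bigr],
\]
where the $\bar{f}_i$ are sample means. Each term in the product of
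these means involves at most $k$ observations. Every other observation
contributes the characteristic function of $u$ at $\tau^2g^{-1}m$. By
A2 and A3, its modulus is at most $\exp(-\kappa\tau^4)$ for large $n$,
with $\kappa>0$ uniform on $K$. Since $n\tau^4=n^{1/5}$, each mode
with $m\neq0$ has an expectation smaller than every power of $n^{-1}$.

\smallskip
{\it Step 3: the modes with $m=0$.}
For odd $r$, the coordinates of $m$ have an odd sum, so there is no
zero mode. For even $r$, the term $n^{-r}\E_\xi Y_{r,0}$ has an
expansion in integer powers of $\tau$. If $r\ge4$, it is
$O(n^{-4}\lambda^3)=O(n^{-2}\tau)$.

It remains to treat $r=2$. The zero mode of $P_jP_k$ is
$C_{jk}+O(\lambda^{-2})$, and taking the zero mode commutes with
$\partial_i$. We also have
\[
  J=g+O_*(n^{-1/2}),\qquad
  n^{-1}\partial_i\partial_j\partial_kl^*(\xi^*)
  =-\partial_ig_{jk}-\Gamma^{(1)}_{jk,i}+O_*(n^{-1/2}).
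\]
The second formula follows by differentiating
$g_{jk}=-\E_\xi\partial_j\partial_k\log p$. By \eqref{D2}, the leading
term of $(g\E_\xi Y_{2,0})_i$ is
\[
  \tfrac12g^{jk}\partial_iC_{jk}
  -\tfrac12\bigl(\partial_ig_{jk}+\Gamma^{(1)}_{jk,i}\bigr)C^{jk}
  =\tfrac12\partial_i\tr C-\tfrac12\Gamma(C)_i.
\]
This proves \eqref{series} and \eqref{B0}.

\smallskip
{\it Step 4: choice of the amplitudes.}
By $(b)$, the map $\Gamma$ has a smooth right inverse $\Gamma^+$. By
$(c)$, $\Gamma(C_*)=d\varphi$ for a smooth $\varphi$. For a large
constant $t$, the tensor
\[
  C_0=2\Gamma^+\omega^{(2)}+2tC_*
\]
is positive definite on a compact neighborhood of $K'$, and
$\frac12\Gamma(C_0)=\omega^{(2)}+t\,d\varphi$.

The directions of integer covectors with an odd sum of coordinates are
dense. So each positive definite tensor lies in the interior of the
cone generated by finitely many $\nu\otimes\nu$. By compactness, one
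set $\mathcal{N}$ serves for all values of $C_0$ on this neighborhood.
Near each point, $C_0$ is then a combination of the $\nu\otimes\nu$
with smooth and strictly positive coefficients. A partition of unity
gives smooth functions $a_{\nu,0}>0$ with
$C_0=\frac12\sum_\nu a_{\nu,0}^2\,\nu\otimes\nu$ near $K'$.

Now set
\[
  a_\nu=\sum_{j=0}^{N}\tau^ja_{\nu,j},\qquad
  \ell=t\varphi-\tfrac12\tr C,
\]
where $C$ is formed from these $a_\nu$. Then
$B_0=-\frac12\Gamma(C-C_0)$. Collect powers of $\tau$ inside the
braces of \eqref{series}. The constant term vanishes. For $j\ge1$, the
coefficient of $\tau^j$ is
\[
  -\tfrac12\Gamma\Bigl(\sum_\nu a_{\nu,0}a_{\nu,j}\,\nu\otimes\nu\Bigr)
\]
plus a smooth one-form determined by
$a_{\nu,0},\ldots,a_{\nu,j-1}$. The $\nu\otimes\nu$ span the symmetric
tensors and $a_{\nu,0}>0$. By $(b)$, the displayed linear function of
$(a_{\nu,j})_\nu$ is therefore onto at each point. So smooth
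$a_{\nu,j}$ can be chosen successively to make the coefficients vanish
for all $j\le N$.

The resulting bias is $O(n^{-2}\tau^{N+1})$, and $N$ is arbitrary.
Finally, $\tilde{l}_n-\ell_0=O(\lambda^{-1})=O(n^{-3/5})$ on $K'$.
\qed

\end{document}
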